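\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\pot}{\epsilon_{\mathrm{pot}}}
\newcommand{\ip}[2]{\bigl\langle #1,\,#2\bigr\rangle}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vi}{\mathbf i}
\newcommand{\vj}{\mathbf j}
\newcommand{\vk}{\mathbf k}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}

\title{A Short Proof of Threshold Saturation from a Bounded Region\\
in Multidimensional Spatially Coupled Codes over the BEC}
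\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kasai's theorem that, under sufficiently wide uniform hypercube coupling, a shortened hypercube of bounded size drives density evolution on the binary erasure channel (BEC) to zero on arbitrarily large tori of any fixed dimension $d$. The proof covers the full range of the theorem: regular LDPC codes with $d_c>d_v\geq3$ below their potential threshold, and MacKay--Neal (MN) codes with $\ell>r\geq2$, $g\geq2$ below $1-r/\ell$, including capacity achievement in the average bit-erasure sense. Maxima of translates raise the limit of density evolution to a homogeneous fixed point in small steps. One telescoping sum over the shortened set then bounds the potential of that fixed point. The argument stays on the finite torus and needs no continuum limit, moving boundary, or curvature estimate. It also makes the constants explicit. At fixed degrees, a coupling width inversely proportional to the gap to threshold suffices in every dimension, with a hypercube whose side is of order $d$ times the width divided by that gap.
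\end{abstract}

\section{Introduction}\label{sec:intro}
On the binary erasure channel (BEC), a spatially coupled chain with shortened ends and a wide coupling window decodes up to a threshold determined by the potential of the uncoupled recursion~\cite{KRU2011,Maxwell2014,Vector2012}. Ohashi, Kasai, and Takeuchi~\cite{MD2013} replaced the chain by a $d$-dimensional torus and proposed shortening only a hypercube. Kasai~\cite{Kasai2026} recently proved that the size of this hypercube can be independent of the size of the torus, both for regular LDPC codes and for MacKay--Neal (MN) codes.

That proof follows the decoded region as it grows. It shows that a flat boundary advances in a continuum model, makes the advance uniform over directions, returns to the lattice, and compares large spheres with planes. The resulting constants depend on advancement times that are shown to be finite but are not estimated.

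We examine only the profile at which density evolution stops. Two short lemmas show that this profile is zero whenever the coupling is wide and the shortened set has a small boundary relative to its volume. We also shorten the two MN-specific arguments, fixed-point positivity and the transmitted rate. No result of~\cite{Kasai2026} is assumed.

\subsection{Main results}\label{sec:main}
Positions lie on the torus $\Lambda=(\Z/L\Z)^d$. An edge joins a variable at $\vi$ to a check at $\vi+\vk$, with the offset $\vk$ uniform on $K_w=\{-w,\ldots,w\}^d$; see Definition~\ref{def:ensemble} (coupled graphs). Each theorem below specifies a number $C$, from which we define
\begin{equation}\label{eq:sizes}
 w_0=\lceil C\rceil,\qquad R_0=dC,\qquad s(w)=2\lceil wR_0\rceil+1.
\end{equation}
The two statements are Theorems~1.1 and~1.2 of~\cite{Kasai2026}, with values supplied for $w_0$ and $R_0$.

\begin{theorem}[Regular LDPC codes]\label{thm:regular}
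Let $d\geq1$ and $d_c>d_v\geq3$ be integers, and let $0\leq\eps<\pot$, where $\pot$ is the potential threshold of Definition~\ref{def:threshold}. In~\eqref{eq:sizes}, take
\begin{equation}\label{eq:Cregular}
 C=\frac{d_v(d_c-1)^{d_v}}{\pot-\eps}.
\end{equation}
Suppose that $w\geq w_0$, that $L>s(w)+2w$, and that a hypercube of side $s(w)$ is shortened in the coupled $(d_v,d_c)$-regular ensemble. Then the message and posterior erasure probabilities of sum-product density evolution on the BEC$(\eps)$ tend to zero uniformly on $\Lambda$.
\end{theorem}

\begin{theorem}[MN codes]\label{thm:mn}
Let $d\geq1$, $\ell>r\geq2$, and $g\geq2$ be integers.
\begin{enumerate}
\item[(a)] Let $0\leq\eps<1-r/\ell$. In~\eqref{eq:sizes}, take
\begin{equation}\label{eq:Cmn}
 C=(r+g)\max\Bigl\{\frac1{1-r/\ell-\eps},\ 10\ell(2g\ell)^{\ell}\Bigr\}.
\end{equation}
Suppose that $w\geq w_0$, that $L>s(w)+2w$, and that both variable types of the coupled $(\ell,r,g)$-MN ensemble are shortened on a hypercube of side $s(w)$. Then all message and posterior erasure probabilities of density evolution on the BEC$(\eps)$ tend to zero uniformly on $\Lambda$.
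\item[(b)] Some sequence of codes from these ensembles, with $d,\ell,r,g$ fixed and the widths and sizes allowed to vary, has transmitted rate tending to $r/\ell$ and, for every $\eps<1-r/\ell$, average transmitted-bit erasure probability tending to zero under sum-product decoding.
\end{enumerate}
\end{theorem}

The width $w_0$ does not depend on $d$. At fixed degrees, $C$ is of the order of the reciprocal of the gap to threshold. Both decoding statements follow from Theorem~\ref{thm:transfer} (boundary criterion), which allows a shortened set of any shape. It also implies the general transfer theorem~\cite[Theorem~2.4]{Kasai2026}; see Remark~\ref{rem:original}.

\subsection{An outline of the proof}\label{sec:outline}
\noindent\textbf{1. A gap at homogeneous fixed points.}
Below threshold, every nonzero fixed point of the uncoupled recursion has potential at least some $\Delta>0$. Sections~\ref{sec:regular} and~\ref{sec:mngap} give explicit values of $\Delta$.

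\smallskip
\noindent\textbf{2. An increasing chain of profiles.}
Take the limit of density evolution, as seen at the check inputs. Replace its value at each position by its maximum within distance $n$, for $n=0,1,2,\ldots$. None of these profiles is lowered by an unshortened update, and consecutive ones differ by at most $1/(2w+1)$. Once the profile is constant, the uncoupled recursion carries it up to a fixed point $\vx_\star$ (increasing chain; Lemma~\ref{lem:chain}).

\smallskip
\noindent\textbf{3. The potential on the shortened set.}
Average the coupled potential over the shortened set $S$ only. Along the chain, its total increase is of order $1/w$ plus the fraction of edges that leave $S$ (one-step estimate; Lemma~\ref{lem:step}). It starts near zero, because the variables in $S$ are known, and it ends at the potential of $\vx_\star$. For large $w$ and a large hypercube, Step~1 forces $\vx_\star=0$. Hence the limit of density evolution is zero.

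\smallskip
\noindent\textbf{4. Capacity achievement for MN codes.}
A dimension count bounds the transmitted rate from both sides in terms of the number of unrecovered variables (Section~\ref{sec:mnrate}).

\subsection{Relation to previous work}\label{sec:related}
The closest work is~\cite{Kasai2026}, which contains the only earlier proof of the two theorems known to us. The differences are as follows.
\begin{enumerate}
\item Lemmas~\ref{lem:chain} and~\ref{lem:step} replace the spatial argument in Sections~3 and~4 of~\cite{Kasai2026}. The endpoint identity, the capped recursion and removal of its cap, the perturbation estimate, the finite cover of directions, the common advancement time, the ball expansion, and the translation induction are not needed.
\item Lemma~\ref{lem:mngap} (MN potential gap) keeps Kasai's parametrization of the fixed points and his plan of eliminating $g$ and $r$. A binomial bound and the inequality of arithmetic and geometric means replace his differentiations in the degrees, and the auxiliary polynomial of his base case is avoided. The result is an explicit lower bound.
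\item Controlling the transmitted rate through recovery of the punctured bits is Kasai's idea~\cite{Kasai2026,KasaiBMS}. We apply it through one dimension count, in place of separate rank, simultaneous-selection, and entropy arguments.
\end{enumerate}

Our spatial argument extends the one-dimensional shift proof of Yedla, Jian, Nguyen, and Pfister~\cite{Vector2012,Maxwell2014}. From it we take the coupled potential, the energy gap, the $O(1/w)$ bound on a unit shift, and the final uncoupled iteration~\cite[Definitions~7 and~12, Lemmas~7 and~10]{Vector2012}. For a monotone profile on a line, our maximum over translates is just a shift. That a maximum of subsolutions is a subsolution is a classical principle, familiar from Perron's method and sup-convolutions~\cite{CIL1992}. What we add is the use of this maximum as a multidimensional substitute for the shift, together with the restriction of the potential to $S$, which removes all dependence on $L$.

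A continuum potential theory for multidimensional coupling appears in~\cite{Potential2013}. Coupled MN codes were introduced in~\cite{MN2011}, and one-dimensional BEC capacity results for $r=g=2$ and $r=g=3$ were obtained in~\cite{MN2013,MN2014}.

\section{Preliminaries and a common sufficient condition}\label{sec:prelim}
Steps~2 and~3 use the same properties of the recursion for both code families. This section lists those properties and states their consequence. Vectors and vector-valued profiles are bold. Their inequalities, intervals, and maxima are taken component by component, and maps act on profiles position by position.

\begin{definition}[Coupled graphs]\label{def:ensemble}
A socket is an end of an edge; its type is the type of variable that the edge meets. For each position and type, split the variable sockets uniformly at random into equal groups labeled by $K_w$, and independently do the same for the check sockets. Join group $\vk$ of the variable sockets at $\vi$ to group $\vk$ of the check sockets of that type at $\vi+\vk$ by a uniform matching. The section size $M$ is restricted to values that make all counts integers. A \emph{shortened} variable is set to zero and is not sent. A \emph{punctured} variable is not sent and is unknown to the decoder.
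\end{definition}

\begin{definition}[Recursion and potential gap]\label{def:system}
Let $\vb\in(0,1]^m$, and let $Q:[0,\vb]\to[0,1]^m$ and $f:[0,1]^m\to[0,\vb]$ be continuous order-preserving maps that vanish at $0$. Assume that $\nabla G=DQ$ and $\nabla F=Df$ for a positive diagonal matrix $D$ and functions $G,F$ with $G(0)=F(0)=0$. Put
\begin{equation}\label{eq:potential}
\begin{gathered}
 T=f\circ Q,\qquad \ip{\vx}{\vy}=\vx^{\mathsf T}D\vy,\qquad \kappa=\operatorname{tr}D,\\
 U(\vx)=\ip{\vx}{Q(\vx)}-G(\vx)-F(Q(\vx)).
\end{gathered}
\end{equation}
A number $\Delta>0$ is a \emph{potential gap} if $U(\vx)\geq\Delta$ for every nonzero fixed point $\vx$ of $T$.
\end{definition}

\begin{definition}[Shortened density evolution]\label{def:DE}
A \emph{profile} is a map $\Lambda\to[0,\vb]$. For any scalar or vector function on $\Lambda$, let
\[
 A\vu(\vi)=\frac1{(2w+1)^d}\sum_{\vk\in K_w}\vu(\vi+\vk).
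\]
Given a nonempty shortened set $S\subseteq\Lambda$, density evolution starts from a profile $\vu_0$ that vanishes on $S$ and proceeds by
\begin{equation}\label{eq:DE}
 \vy_t=AQ(A\vu_t),\qquad \vu_{t+1}=1_{S^c}\,f(\vy_t).
\end{equation}
The \emph{boundary fraction} of $S$ is
\begin{equation}\label{eq:boundary}
 h(S)=\frac1{|S|}\sum_{\vi\in S}(A1_{S^c})(\vi).
\end{equation}
\end{definition}

Thus $h(S)$ is the fraction of the edges from variables in $S$ that end at checks outside $S$. The operator $A$ preserves order and constants and commutes with translations. It is symmetric, since $K_w=-K_w$.

\begin{theorem}[Boundary criterion]\label{thm:transfer}
Let $\Delta$ be a potential gap for a recursion as in Definition~\ref{def:system}. If
\begin{equation}\label{eq:criterion}
 \kappa\Bigl(\frac1{2w+1}+h(S)\Bigr)<\Delta,
\end{equation}
then $\vu_t\to0$ and $\vy_t\to0$ uniformly on $\Lambda$. With $C=\kappa/\Delta$ in~\eqref{eq:sizes}, condition~\eqref{eq:criterion} holds whenever $w\geq w_0$, $L\geq s(w)$, and $S$ is a hypercube of side $s(w)$.
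\end{theorem}

\begin{remark}[The original hypotheses give a gap]\label{rem:original}
In place of a gap, \cite[Theorem~2.4]{Kasai2026} assumes that $U>0$ at nonzero fixed points, and that $T(t\boldsymbol\alpha)\leq\theta t\boldsymbol\alpha$ for $0\leq t\leq1$, where $0<\theta<1$ and $\boldsymbol\alpha\leq\vb$ has positive components. A fixed point $\vx\leq\boldsymbol\alpha$ then satisfies $\vx\leq\theta^n\boldsymbol\alpha$ for all $n$, so it is zero. The nonzero fixed points therefore form a compact set, and the minimum of $U$ on it is a gap. If the set is empty, every $\Delta>0$ is a gap. Hence Theorem~\ref{thm:transfer} implies that theorem.
\end{remark}

\section{Maxima of translates and the potential on the shortened set}\label{sec:core}
This section carries out Steps~2 and~3 and proves Theorem~\ref{thm:transfer} (boundary criterion). Write
\[
 \delta=\frac1{2w+1},\qquad \Psi\vz=Af\bigl(AQ(\vz)\bigr).
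\]
The map $\Psi$ is the unshortened update of the check inputs. It preserves order, commutes with translations, and agrees with $T$ on constant profiles.

\subsection{The increasing chain}

\begin{lemma}[Increasing chain]\label{lem:chain}
Let $\vu$ be a profile with $\vu\leq f(AQ(A\vu))$. There are profiles $A\vu=\vz_0\leq\vz_1\leq\cdots$ that converge to a constant $\vx_\star=T(\vx_\star)$ and satisfy
\begin{equation}\label{eq:chain}
 \vz_{n+1}\leq\Psi\vz_n+\delta\vb\qquad(n\geq0).
\end{equation}
\end{lemma}

In words, each step of the chain exceeds an unshortened update by at most $\delta\vb$. No symmetry or spatial monotonicity of $\vu$ is required.

\begin{proof}
Applying $A$ to the hypothesis gives $\vz_0\leq\Psi\vz_0$. For $0\leq n\leq dL$, define
\[
 \vz_n(\vi)=\max\bigl\{\vz_0(\vi+\vj):\vj\in\Z^d,\ \|\vj\|_1\leq n\bigr\}.
\]
These profiles increase with $n$. Each translate $\vz=\vz_0(\,\cdot+\vj)$ in the maximum satisfies $\vz\leq\Psi\vz\leq\Psi\vz_n$. Hence
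\begin{equation}\label{eq:sub}
 \vz_n\leq\Psi\vz_n.
\end{equation}
If $\ve\in\Z^d$ and $\|\ve\|_1=1$, only a fraction $\delta$ of the points of $\ve+K_w$ lie outside $K_w$. Since $0\leq\vu\leq\vb$, this gives $\vz_0(\vi+\ve)\leq\vz_0(\vi)+\delta\vb$ for all $\vi$. Therefore $\vz_{n+1}\leq\vz_n+\delta\vb$, and~\eqref{eq:sub} yields~\eqref{eq:chain} for $n<dL$.

At $n=dL$, the maximum runs over the whole torus. So $\vz_{dL}$ is constant, and $\vz_{dL}\leq T(\vz_{dL})$ by~\eqref{eq:sub}. For $n\geq dL$, put $\vz_{n+1}=T(\vz_n)=\Psi\vz_n$. These constants increase within $[0,\vb]$, and their limit is a fixed point because $T$ is continuous.
\end{proof}

\subsection{The one-step estimate}
For a profile $\vz$, define the potential on $S$ by
\begin{equation}\label{eq:energy}
 E(\vz)=\sum_{S}\Bigl[\ip{\vz}{Q(\vz)}-G(\vz)-F\bigl(AQ(\vz)\bigr)\Bigr].
\end{equation}
Here and below, the summand is evaluated at each position of the indicated set. A constant profile $\vx$ has $E(\vx)=|S|\,U(\vx)$. In particular, $E(0)=0$.

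\begin{lemma}[One-step estimate]\label{lem:step}
Let $\vz\leq\vz'$ be profiles, and put $\vv=Q(\vz)$ and $\vv'=Q(\vz')$. If a function $\gamma:S\to[0,\infty)$ satisfies
\begin{equation}\label{eq:stephyp}
 \vz'\leq A\bigl(1_Sf(A\vv)\bigr)+\gamma\vb\quad\text{on }S,
\end{equation}
then
\begin{equation}\label{eq:step}
 E(\vz')-E(\vz)\leq\sum_S\gamma\,\ip{\vb}{\vv'-\vv}.
\end{equation}
\end{lemma}

For fixed $\gamma$, the right side of~\eqref{eq:step} telescopes along an increasing chain. The number of steps therefore has no effect on the final bound, even though the chain takes longer to become constant on a larger torus.

\begin{proof}
Integrate the gradients of $G$ and $F$ along a segment. Since $Q$ and $f$ preserve order, for vectors $\vx\leq\vx'$ and $\vy\leq\vy'$ we get
\[
 G(\vx')-G(\vx)\geq\ip{Q(\vx)}{\vx'-\vx},\qquad
 F(\vy')-F(\vy)\geq\ip{f(\vy)}{\vy'-\vy}.
\]
The first inequality gives, at every position,
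\begin{equation}\label{eq:Gpart}
 \bigl[\ip{\vz'}{\vv'}-G(\vz')\bigr]-\bigl[\ip{\vz}{\vv}-G(\vz)\bigr]\leq\ip{\vz'}{\vv'-\vv}.
\end{equation}
Since $\vv\leq\vv'$, the second inequality and the symmetry of $A$ give
\begin{align}
 \sum_S\bigl[F(A\vv')-F(A\vv)\bigr]
 &\geq\sum_\Lambda\ip{1_Sf(A\vv)}{A(\vv'-\vv)}\notag\\
 &=\sum_\Lambda\ip{A(1_Sf(A\vv))}{\vv'-\vv}
 \geq\sum_S\ip{A(1_Sf(A\vv))}{\vv'-\vv}.\label{eq:Fpart}
\end{align}
The last step discards nonnegative terms. Sum~\eqref{eq:Gpart} over $S$, subtract~\eqref{eq:Fpart}, and apply~\eqref{eq:stephyp}.
\end{proof}

\subsection{Completion of the spatial argument}
\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By order preservation, it suffices to treat the largest initial profile $\vu_0=1_{S^c}\vb$. Then $\vu_1\leq\vu_0$, so $\vu_t$ decreases to a profile $\vu$ with $\vu=1_{S^c}f(AQ(A\vu))$. Take the chain of Lemma~\ref{lem:chain} for this $\vu$, and put
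\[
 \vz_{-1}=0,\qquad c=A1_{S^c},\qquad \gamma=\delta+c.
\]
Every pair $(\vz_n,\vz_{n+1})$ with $n\geq-1$ satisfies~\eqref{eq:stephyp}. For $n=-1$, this holds because $\vu\leq1_{S^c}\vb$ gives $\vz_0\leq c\vb$. For $n\geq0$, it follows from~\eqref{eq:chain}, because $f\leq\vb$ gives
\[
 \Psi\vz_n\leq A\bigl(1_Sf(AQ(\vz_n))\bigr)+c\vb.
\]
Adding the estimates~\eqref{eq:step} from $\vz_{-1}$ to $\vz_n$, we obtain
\[
 E(\vz_n)\leq\sum_S\gamma\,\ip{\vb}{Q(\vz_n)}\leq\kappa\sum_S\gamma
 =\kappa\,|S|\,\bigl(\delta+h(S)\bigr).
\]
Letting $n\to\infty$ gives $U(\vx_\star)\leq\kappa(\delta+h(S))<\Delta$. Since $\Delta$ is a gap, $\vx_\star=0$. Then $0\leq A\vu=\vz_0\leq\vx_\star$ forces $\vu=0$. Thus $\vu_t\to0$, and $\vy_t\to0$ by continuity. The convergence is uniform because $\Lambda$ is finite.

Now let $S$ be a hypercube of side $s=s(w)$. In each coordinate, a given offset moves at most $w$ of the $s$ values out of their interval. Hence $h(S)\leq dw/s<d/(2R_0)=1/(2C)$. For $w\geq w_0$, also $\delta<1/(2C)$. With $C=\kappa/\Delta$, these two bounds give~\eqref{eq:criterion}.
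\end{proof}

\section{Regular LDPC codes}\label{sec:regular}
Only Step~1 remains for regular codes. Each position carries $M$ variables of degree $d_v$ and $d_vM/d_c$ checks of degree $d_c$. Density evolution~\cite{RU2001,MD2013} is the recursion~\eqref{eq:DE} with $m=1$, $u_0=\eps1_{S^c}$, and
\[
 Q(x)=1-(1-x)^{d_c-1},\qquad f(y)=\eps y^{d_v-1}.
\]
The posterior erasure probability outside $S$ is $\eps y_t^{d_v}$. Definition~\ref{def:system} applies with $b=1$, $D=\kappa=1$, $G(x)=\int_0^xQ$, and $F(y)=\eps y^{d_v}/d_v$.

\begin{definition}[Potential threshold]\label{def:threshold}
Write $U(x;\eps)=xQ(x)-G(x)-\eps Q(x)^{d_v}/d_v$. The potential threshold $\pot$ is the supremum of those $\eps\in[0,1]$ for which $U(\,\cdot\,;\eps)\geq0$ on $[0,1]$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $x>0$ be a fixed point, and put $y=Q(x)>0$. The union bound and $d_v\geq3$ give $y\leq(d_c-1)x\leq(d_c-1)y^2$, so $y\geq1/(d_c-1)$. By continuity in the channel parameter, $U(x;\pot)\geq0$. Therefore
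\[
 U(x;\eps)=U(x;\pot)+\frac{\pot-\eps}{d_v}\,y^{d_v}
 \geq\frac{\pot-\eps}{d_v(d_c-1)^{d_v}}.
\]
Theorem~\ref{thm:transfer} (boundary criterion) applies with this gap, for which $\kappa/\Delta$ is the constant~\eqref{eq:Cregular}. Both $u_t$ and $\eps y_t^{d_v}$ tend to zero.
\end{proof}

\section{MacKay--Neal codes at general fixed degrees}\label{sec:mn}
For MN codes, we establish Step~1 for all $\ell>r\geq2$ and $g\geq2$, which gives part~(a) of Theorem~\ref{thm:mn}. Step~4 then gives part~(b).

\subsection{Ensemble, update, and potential}\label{sec:mnmodel}
Each position carries $rM/\ell$ punctured variables of degree $\ell$ and $M$ transmitted variables of degree $g$. It also carries $M$ checks, each with $r$ sockets of the punctured type and $g$ of the transmitted type. List the punctured component first. Density evolution~\cite{MN2011,MN2014} is~\eqref{eq:DE} with $m=2$, $\vu_0=1_{S^c}(1,\eps)$, and
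\begin{equation}\label{eq:mnupdate}
\begin{aligned}
 Q(\vx)&=\bigl(1-(1-x_1)^{r-1}(1-x_2)^g,\ 1-(1-x_1)^r(1-x_2)^{g-1}\bigr),\\
 f(\vy)&=\bigl(y_1^{\ell-1},\ \eps y_2^{g-1}\bigr).
\end{aligned}
\end{equation}
Outside $S$, the two posterior erasure probabilities are $y_{t,1}^{\ell}$ and $\eps y_{t,2}^{g}$. Definition~\ref{def:system} applies with $\vb=(1,1)$, $D=\operatorname{diag}(r,g)$, $\kappa=r+g$, and the usual primitives
\[
 G(\vx)=rx_1+gx_2+(1-x_1)^r(1-x_2)^g-1,\qquad
 F(\vy)=\frac r\ell\,y_1^\ell+\eps y_2^g.
\]

\subsection{An explicit potential gap}\label{sec:mngap}

\begin{lemma}[MN potential gap]\label{lem:mngap}
For $0\leq\eps<1-r/\ell$, the recursion~\eqref{eq:mnupdate} has the potential gap
\[
 \Delta=\min\Bigl\{1-\frac r\ell-\eps,\ \frac1{10\ell(2g\ell)^\ell}\Bigr\}.
\]
\end{lemma}

The first entry is the potential of the fixed point $(1,\eps)$. At every other nonzero fixed point, we show that $U\geq y_1^\ell/(10\ell)$ and $y_1\geq1/(2g\ell)$, where $y_1$ is the first check output.

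\begin{proof}
Let $\vx\neq0$ be a fixed point and $\vy=Q(\vx)$. Then $y_1\geq\max\{x_1,x_2\}>0$. Put $\nu=\ell-1\geq2$, $p=1-x_1$, $q=1-x_2$, and $\sigma=\sqrt{1-y_1}$. The fixed-point equations read
\[
 x_1=y_1^{\nu},\qquad x_2=\eps y_2^{g-1},\qquad
 \sigma^2=p^{r-1}q^g,\qquad 1-y_2=p^rq^{g-1}.
\]
In particular, $q\geq1-\eps>0$ and $F(\vy)=(r/\ell)x_1y_1+x_2y_2$. Substitution in~\eqref{eq:potential} gives
\begin{align}
 U(\vx)&=1-x_2-p^rq^g-(g-1)x_2(1-y_2)-rx_1\Bigl(1-y_1+\frac{y_1}\ell\Bigr)\notag\\
 &=q-p^rq\bigl[q^{g-1}+(g-1)(1-q)q^{g-2}\bigr]-rx_1\,\frac{1+\nu\sigma^2}{\ell}.\label{eq:mnU}
\end{align}
If $y_1=1$, then $p=\sigma=0$ and $q=1-\eps$, so $U(\vx)=1-r/\ell-\eps$. Assume from now on that $y_1<1$, so that $0<p<1$ and $0<\sigma<1$.

\smallskip
\noindent\emph{Eliminating $g$ and $r$.}
The bracket in~\eqref{eq:mnU} consists of two terms of the binomial expansion of $(q+(1-q))^{g-1}$, so it is at most one. Moreover, $q\geq q^{g/2}=\sigma p^{-(r-1)/2}$, and
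\[
 \frac{2(1-p^r)}{x_1}=2\sum_{j=0}^{r-1}p^j
 =(1+p^{r-1})+(1+p)\sum_{j=0}^{r-2}p^j\geq r(1+p)\,p^{(r-2)/2}.
\]
The last step uses $1+p^{r-1}-(1+p)p^{(r-2)/2}=(1-p^{(r-2)/2})(1-p^{r/2})\geq0$ and the arithmetic--geometric mean bound $\sum_{j=0}^{r-2}p^j\geq(r-1)p^{(r-2)/2}$. Together these estimates give
\begin{equation}\label{eq:mnB}
 \frac{U(\vx)}{rx_1}\geq B:=\sigma\varphi(p)-\frac{1+\nu\sigma^2}{\ell},
 \qquad \varphi(p)=\frac{1+p}{2\sqrt p}.
\end{equation}

\smallskip
\noindent\emph{Bounding $B$.}
The function $\varphi$ decreases on $(0,1]$, and $\varphi(1)=1$. If $\nu\sigma^2\geq1$, then $\nu\sigma\geq\sqrt\nu\geq\sqrt2$. Using also $1-\sigma\geq y_1/2$, we get
\[
 \ell B\geq(\nu+1)\sigma-1-\nu\sigma^2=(1-\sigma)(\nu\sigma-1)\geq\frac{\sqrt2-1}2\,y_1.
\]
If $\nu\sigma^2<1$, then $p=1-y_1^\nu\leq\nu\sigma^2$ gives $\varphi(p)\geq\varphi(\nu\sigma^2)$, and so
\[
 \ell B\geq(1+\nu\sigma^2)\Bigl(\frac{\nu+1}{2\sqrt\nu}-1\Bigr)\geq\frac3{2\sqrt2}-1>\frac1{20}.
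\]
In both cases $\ell B\geq y_1/20$. Since $rx_1\geq2y_1^{\ell-1}$, inequality~\eqref{eq:mnB} yields $U(\vx)\geq y_1^\ell/(10\ell)$.

\smallskip
\noindent\emph{Bounding $y_1$.}
We have $x_1\leq y_1^2$. If $g=2$, the union bound gives $x_2=\eps y_2\leq\eps(rx_1+x_2)$, hence $x_2\leq rx_1/(1-\eps)\leq\ell y_1^2$. If $g\geq3$, then $r\leq2(r-1)$ gives $1-y_2\geq(1-y_1)^2$, hence $x_2\leq y_2^2\leq4y_1^2$. In either case $x_2\leq(\ell+1)y_1^2$. A further union bound gives
\[
 y_1\leq(r-1)x_1+gx_2\leq\bigl(r-1+g(\ell+1)\bigr)y_1^2\leq2g\ell\,y_1^2.
\]
Thus $y_1\geq1/(2g\ell)$.
\end{proof}

For this gap, $\kappa/\Delta$ is the constant~\eqref{eq:Cmn}. Theorem~\ref{thm:transfer} (boundary criterion) gives $\vu_t\to0$ and $\vy_t\to0$, so both posteriors tend to zero as well. This proves Theorem~\ref{thm:mn}(a).

\subsection{Transmitted rate and capacity}\label{sec:mnrate}
Step~4 passes from density evolution to finite codes. For an MN graph, let $\mathcal C$ be the binary space of assignments to the unshortened variables that satisfy all checks. The transmitted code is the projection of $\mathcal C$ onto its $n_T=M(L^d-|S|)$ transmitted coordinates. Denote its dimension by $k_T$. There are $(1+r/\ell)n_T$ unshortened variables and $ML^d=n_T+M|S|$ checks, so
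\begin{equation}\label{eq:count}
 \dim\mathcal C\geq\frac r\ell\,n_T-M|S|.
\end{equation}
Let $N_t$ be the number of unshortened variables, of either type, that the sum-product decoder has not recovered at iteration $t$. On the BEC, this number depends only on the graph and the erasure pattern.

\begin{lemma}[Finite graphs]\label{lem:tree}
Fix $d$, the degrees, $\eps$, $w$, $L>2w$, $S\neq\Lambda$, and $t$. As $M\to\infty$, the expectation of $N_t/n_T$ over the graph and the channel tends to the average of $(r/\ell)y_{t,1}^\ell+\eps y_{t,2}^g$ over $S^c$.
\end{lemma}

\begin{proof}
This is the standard computation-tree argument~\cite{RU2001}. The decision at a given variable depends on a neighborhood whose number of edges is bounded independently of $M$. Reveal these edges one at a time. At each step, the offset groups of the current socket had equal sizes of order $M$ and have lost $O(1)$ members. The conditional law of its offset is therefore within $O(1/M)$ of uniform. Given the offset, its partner is uniform among the unrevealed opposite sockets of its type at the target position. So the partner belongs to a node already visited with probability $O(1/M)$.

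Up to total variation $O(1/M)$, the neighborhood is thus a tree with independent uniform offsets. On this tree, the messages entering a node from its children are independent. Their erasure probabilities obey~\eqref{eq:DE} and~\eqref{eq:mnupdate}, and the root has the posterior given in Section~\ref{sec:mnmodel}. Summing over the unshortened variables proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mn}(b)]
Fix $0<\eta<1-r/\ell$ and put $\eps_\eta=1-r/\ell-\eta$. Choose $w$ and the side $s(w)$ as in part~(a) for $\eps_\eta$. Choose $L>s(w)+2w$ so large that $|S|\leq\eta(L^d-|S|)$. By part~(a) and Lemma~\ref{lem:tree} (finite graphs), we can take first $t$ and then $M\geq1/\eta$ so large that $N_t$ has expectation at most $\eta n_T$. Hence some graph satisfies
\begin{equation}\label{eq:goodgraph}
 \mathbb E\,N_t\leq\eta\,n_T,
\end{equation}
where the expectation is now over the BEC$(\eps_\eta)$ alone. Fix such a graph.

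Consider an erasure pattern that leaves $n_{\mathrm{obs}}$ coordinates observed. Let $\mathcal C_0$ consist of the words of $\mathcal C$ that vanish on these coordinates. Every such word produces the same channel output as the zero word. Since the decoder makes no errors on the BEC, the word vanishes at every recovered variable. Hence $\dim\mathcal C_0\leq N_t$. The subspace $\mathcal C_0$ contains the kernel of the projection onto the transmitted coordinates, and its codimension in $\mathcal C$ is at most $n_{\mathrm{obs}}$. Therefore
\[
 \dim\mathcal C-N_t\leq k_T\leq\dim\mathcal C\leq n_{\mathrm{obs}}+N_t.
\]
Take expectations, and use~\eqref{eq:count}, \eqref{eq:goodgraph}, and $\mathbb E\,n_{\mathrm{obs}}=(r/\ell+\eta)n_T$. This gives
\[
 \frac r\ell-2\eta\leq\frac{k_T}{n_T}\leq\frac r\ell+2\eta.
\]
Removing erasures cannot increase $N_t$. By~\eqref{eq:goodgraph}, the average transmitted-bit erasure probability of this code is therefore at most $\eta$ for every $\eps\leq\eps_\eta$. Letting $\eta\to0$ along a sequence completes the proof.
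\end{proof}

\section{Discussion}\label{sec:discussion}
Decoding from a bounded region follows from the single inequality~\eqref{eq:criterion}. Its term $1/(2w+1)$ is the cost of a lattice step, already present in the one-dimensional theory. Its term $h(S)$ is the cost of the boundary of the shortened set, and it is the only place where the dimension enters. The code family enters only through $\kappa$ and the potential gap.

Because the proof concerns the limiting profile, it gives no iteration count. Beyond the theorems reproved here, the propagation argument of~\cite[Section~4.5]{Kasai2026} shows that $O(L)$ iterations suffice for a fixed target, and we do not recover that estimate. Our constants are also conservative. For $(3,6)$ codes at $\eps=0.47$, formula~\eqref{eq:Cregular} gives $w_0\approx2\times10^4$, whereas the two-dimensional computations in~\cite[Section~5.2]{Kasai2026} already succeed with $w=2$ and side $17$.

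\end{document}
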